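# THE EXPRESSIVE POWER OF GENERALIZED INDEPENDENT FLOWS

Claude

*Autonomous unpublished manuscript*

*Abstract* A generalized independent flow is a flow in a network with gains whose supplies and demands obey submodular constraints. The vectors that such flows can deliver to a set of terminals form a polytope with a submodular support function. We determine which compact convex sets with a submodular support function are limits of these polytopes. They are exactly the sets whose support functions satisfy an explicit family of linear inequalities, which we call uncrossing inequalities. No further such sets are obtained by allowing polyhedral M♮-convex costs, or by allowing bisubmodular constraints and negative gains in networks without costs. The inequalities follow from submodularity in dimension two and for down-closed sets in the nonnegative orthant. They fail for a polybasic polytope with eight vertices in dimension three, which therefore keeps a positive distance from all networks, whatever their size. They cannot be replaced by conditions on a number of values of the support function that is bounded independently of the dimension.

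**Keywords:** Generalized flow, independent flow, polybasic polyhedron, substitutes, M-convex function

## 1. Introduction

The generalized independent-flow problem of Eguchi, Fujishige and Takabatake [5] combines two extensions of ordinary network flows. Arcs have gain factors, and the vectors of supplies and demands must be bases of submodular systems. They gave a polynomial-time algorithm for this model. The present paper asks what the model can express.

Choose some vertices as terminals and drop flow conservation there. The vectors that can be delivered to the terminals form the *output polytope* of the network. Each of its edge vectors has at most one positive and at most one negative component. Equivalently, its support function is submodular, which is the usual condition for divisible goods to be substitutes [1, 13]. We call a nonempty compact convex set with a submodular support function a *substitute body*.

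Polytopes of this kind are *polybasic* in the sense of Fujishige, Makino, Takabatake and Kashiwabara [9]. They showed that every face of a polybasic polyhedron having a normal vector of full support is a reflected and scaled base polyhedron. Generalized independent flows allow us to scale base polyhedra and to connect any number of them. One may therefore expect every substitute body to be an output polytope, at least in the limit.

Questions of this type have been studied for indivisible goods and networks without gains. Hatfield and Milgrom [10] asked whether assignment problems generate all substitutes valuations. Ostrovsky and Paes Leme [15] showed that they do not, and proposed matroids as building blocks. Balkanski and Paes Leme [3] ruled out a construction by sums of matroid rank functions. The closest earlier work is that of Husić, Loho, Smith and Végh [11]. They found valuated matroids on 32 or more elements that are not minors of functions induced from a matroid by a network. Their theorem concerns exact representation without gains. Here we allow gains and limits, and we admit every valuated matroid as a building block.

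Our results are the following.

1. A substitute body is a limit of output polytopes if and only if its support function satisfies the *uncrossing inequalities*. The class stays the same if we allow polyhedral M♮-convex costs and approximate the support function by profit functions. It also stays the same if networks without costs may use bisubmodular constraints and negative gains (Theorem 4.8).
2. A substitute body in $\mathbf R^3$ with eight integral vertices violates one of these inequalities (Theorem 5.1). Thus M♮-convexity and gains do not generate all substitutes, even approximately.
3. For each $k\ge5$ there is a substitute body in $\mathbf R^{k+1}$ that is not such a limit, although any $k-1$ values of its support function are matched exactly by a network (Theorem 5.2).
4. Every substitute body in the plane is such a limit, and so is every down-closed one in the nonnegative orthant (Theorems 5.3 and 5.4). In particular, dimension three is the smallest possible in the second result.

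To show that something cannot be expressed, we find inequalities that survive minimization over hidden variables. This method comes from valued constraint satisfaction, where Živný, Cohen and Jeavons [18] used it to separate cut functions from submodular set functions. Our inequalities arise from uncrossing level sets of positive potentials with level sets of negative ones. Costs destroy the alignment of these level sets. We overcome this by splitting potentials periodically on a logarithmic scale.

Section 2 collects definitions and known facts. Section 3 describes the networks and the uncrossing inequalities. Section 4 proves the characterization, and Section 5 proves the other three results.

## 2. Definitions and Preliminaries

We write $\chi_X$ for the characteristic vector of a set $X$, $\mathbf 1$ for the all-one vector, and $I(\cdot)$ for the 0/1 truth value of a condition. Componentwise maximum and minimum are denoted by $\vee$ and $\wedge$. We put $p^+=p\vee\mathbf 0$, $p^-=(-p)\vee\mathbf 0$ and $\{h>t\}=\{a\mid h(a)>t\}$. Functions of real variables are applied to vectors componentwise.

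### 2.1. Submodular functions and polyhedra

The facts in this subsection can be found in [7, 8, 14]. Let $W$ be a finite set. All set functions below are finite and vanish on the empty set.

For a submodular $f:2^W\to\mathbf R$, the *base polytope* consists of all $w\in\mathbf R^W$ with $w(X)\le f(X)$ for $X\subseteq W$ and $w(W)=f(W)$. Its support function is the Lovász extension

$$\hat f(h)=\int_0^\infty f(\{h>t\})\,dt+\int_{-\infty}^0\big(f(\{h>t\})-f(W)\big)\,dt. \tag{2.1}$$

Two submodular functions $f^+,f^-$ form a *paramodular pair* if

$$f^+(X)+f^-(Y)\ge f^+(X\setminus Y)+f^-(Y\setminus X)\qquad(X,Y\subseteq W). \tag{2.2}$$

The inequalities $-f^-(X)\le w(X)\le f^+(X)$ then define a *generalized polymatroid*. It is the projection of a base polytope along one coordinate, and its support function is

$$h\mapsto\int_0^\infty\big(f^+(\{h>t\})+f^-(\{-h>t\})\big)\,dt. \tag{2.3}$$

For $\xi,\zeta\in\{-1,0,1\}^W$, let $\xi\sqcap\zeta$ equal $\xi$ where $\xi=\zeta$ and zero elsewhere, and put $\xi\sqcup\zeta=\xi+\zeta-\xi\sqcap\zeta$. A function $F$ on $\{-1,0,1\}^W$ with $F(\mathbf 0)=0$ is *bisubmodular* if $F(\xi)+F(\zeta)\ge F(\xi\sqcup\zeta)+F(\xi\sqcap\zeta)$. The inequalities $\xi\cdot w\le F(\xi)$ define a *bisubmodular polytope*, with support function

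$$\hat F(h)=\int_0^\infty F(s_t(h))\,dt,\qquad s_t(a)=\operatorname{sgn}(a)\,I(|a|>t). \tag{2.4}$$

Base polytopes are bisubmodular polytopes.

A function $g:\mathbf R^W\to\mathbf R$ is *submodular* if $g(h)+g(h')\ge g(h\vee h')+g(h\wedge h')$. It is *L♮-convex* if it is convex and

$$g(h)+g(h')\ge g\big((h-t\mathbf 1)\vee h'\big)+g\big(h\wedge(h'+t\mathbf 1)\big)\qquad(t\ge0). \tag{2.5}$$

This property implies submodularity. It is preserved by sums, by translation of the argument and by $h\mapsto-h$. The function (2.1) is L♮-convex. A polyhedral convex function with nonempty bounded domain is *M♮-convex* if and only if its conjugate is L♮-convex. Examples are the convex closures of valuated matroids, written as costs.

### 2.2. Substitute bodies

Let $P\subseteq\mathbf R^V$ be nonempty, compact and convex, with support function $\sigma_P(p)=\max\{p\cdot x\mid x\in P\}$. Distances and limits refer to the Hausdorff distance in the $\ell_1$ norm, which equals $\max_{\|p\|_\infty\le1}|\sigma_P(p)-\sigma_Q(p)|$.

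If $P$ is a substitute body, then subadditivity and submodularity together give

$$\sigma_P(p)=\sigma_P(p^+)+\sigma_P(-p^-). \tag{2.6}$$

We use the following form of the description of polybasic polyhedra in [9].

**Lemma 2.1:** *A polytope is a substitute body if and only if each of its edge vectors has at most one positive and at most one negative component.*

(Proof) A continuous piecewise linear function $\sigma$ is submodular if and only if, for all $u\ne v$, the derivative $\partial\sigma/\partial p(u)$ is nonincreasing along almost every line in direction $\chi_v$. Along such lines the gradient of a support function jumps by edge vectors $d$, oriented so that $d(v)>0$, and every such edge vector occurs. So the condition says that no edge vector, in either orientation, has two positive components. □

## 3. The Representation Problem

In this section we define the sets and functions represented by networks, and the inequalities that will characterize their limits.

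### 3.1. Problem description

As in [5], consider a directed graph on a vertex set $U$ with finite capacities $c$, positive gains $\alpha$ and costs $\gamma$. Submodular systems are given on two disjoint, possibly empty, sets $S^+,S^-\subseteq U$. All data may be real. The boundary of a flow $\varphi$ is

$$\partial\varphi(v)=\sum_{a\text{ leaves }v}\varphi(a)-\sum_{a\text{ enters }v}\alpha(a)\varphi(a).$$

Fix a set $V\subseteq U\setminus(S^+\cup S^-)$ of *terminals*. A flow with $0\le\varphi\le c$ is feasible if $\partial\varphi|_{S^+}$ and $-\partial\varphi|_{S^-}$ are bases of the two systems and $\partial\varphi$ vanishes outside $V\cup S^+\cup S^-$. The vectors $-\partial\varphi|_V$ of feasible flows form the output polytope. We call a set *approximable* if it is a limit of such output polytopes. The sizes of the networks are not restricted.

Our negative results hold for more general networks. Let $W$ be a finite set of *ports*. Each port $a$ is attached to a vertex $v_a\in U$ and has a real multiplier $\alpha_a$. Define $D:\mathbf R^U\to\mathbf R^W$ by $(Dy)(a)=\alpha_a\,y(v_a)$. Let $\Gamma$ be a polyhedral convex function on $\mathbf R^W$ with bounded domain.

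A vector $w\in\operatorname{dom}\Gamma$ is feasible if $D^\top w$ vanishes outside $V$, and its output is $(D^\top w)|_V$. We always assume that a feasible vector exists. The *profit function* is

$$\Pi(p)=\max\{p\cdot(D^\top w)|_V-\Gamma(w)\mid w\text{ is feasible}\}. \tag{3.1}$$

If $g$ is the conjugate of $\Gamma$, linear programming duality gives

$$\Pi(p)=\min\{g(Dy)\mid y\in\mathbf R^U,\ y|_V=p\}. \tag{3.2}$$

When $\Gamma$ is zero on its domain, $\Pi$ is the support function of the output polytope. We distinguish three kinds of networks.

- In an *M♮-network*, the multipliers are nonnegative and $\Gamma$ is M♮-convex. Direct sums are allowed, so the network may have any number of M♮-convex components.
- In a *bisubmodular network*, the multipliers are arbitrary and $\Gamma$ is the indicator function of a bisubmodular polytope.
- In a *star*, $U=V$, the multipliers are nonnegative and $\Gamma$ is the indicator function of a base polytope. By adding one port with multiplier zero, we may use a generalized polymatroid instead.

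**Lemma 3.1:** *Every generalized independent-flow network is an M♮-network, and it is a bisubmodular network when its costs are zero. Every star can be realized as a generalized independent-flow network. The profit function of an M♮-network is submodular.*

(Proof) Replace an arc with flow $\varphi$ by two ports. The port $a$ at its tail has value $-\varphi$ and multiplier 1. The port $a'$ at its head has value $\varphi$, and its multiplier is the gain. The possible pairs of values form a base polytope, and the conjugate of the arc cost is the L♮-convex function $c\,(h(a')-h(a)-\gamma)^+$. Give each vertex of $S^+\cup S^-$ a port with multiplier 1 that carries its supply or its negated demand. Since capacities are finite, the two base polyhedra may be cut down to base polytopes by a large box. A product of base polytopes is a base polytope, so the first statement follows.

To realize a star, put $S^+=W$. If $\alpha_a>0$, join $a$ and $v_a$ by opposite arcs with gains $\alpha_a$ and $1/\alpha_a$. If $\alpha_a=0$, give $a$ two selfloops with gains 2 and $1/2$. Take all capacities large.

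The last statement follows from (3.2), since $D$ preserves $\vee$ and $\wedge$. □

### 3.2. Uncrossing inequalities

A *region* is a finite union of sets $\{v\}\times[a,b)$ with $v\in V$ and $0\le a\le b<\infty$. Its *length vector* $\ell(S)\in\mathbf R_+^V$ records the total length over each $v$. For $p\in\mathbf R_+^V$ the *initial region* is

$$[p]=\{(v,t)\mid 0\le t<p(v)\}.$$

Consider a finite list of regions, each with a sign $+$ or $-$. An *uncrossing step* selects two regions $S,T$ of the list. If their signs agree, it replaces them by $S\cup T$ and $S\cap T$. If their signs differ, it replaces $S$ by $S\setminus T$ and $T$ by $T\setminus S$. Signs do not change.

Suppose that a sequence of steps turns initial regions $[p_1],\dots,[p_m]$ with signs $\eta_1,\dots,\eta_m$ into $S_1,\dots,S_m$. The associated *uncrossing inequality* for a function $\sigma$ is

$$\sum_{j=1}^m\sigma\big(\eta_j\,\ell(S_j)\big)\le\sum_{j=1}^m\sigma(\eta_j\,p_j). \tag{3.3}$$

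The inequalities obtained from a single step hold for the support function of every substitute body. The following ones do not.

**Lemma 3.2:** *Let $V=\{0,1,\dots,k\}$ and $C=\{1,\dots,k\}$, where $k\ge2$. Then*

$$\sum_{i\in C}\sigma(-\chi_{C\setminus\{i\}})+(k-1)\sigma(\chi_0)+\sigma(\chi_C)+\sigma(2\chi_V)\ \le\ \sum_{i\in C}\sigma(2\chi_{\{0,i\}})+k\,\sigma(-\chi_V)+\sigma(\chi_V+\chi_C) \tag{3.4}$$

*is an uncrossing inequality.*

(Proof) For each $i\in C$, uncross the positive region $[2\chi_{\{0,i\}}]$ with a negative copy of $[\chi_V]$. This gives $\{0,i\}\times[1,2)$ and $[\chi_{C\setminus\{i\}}]$. In $k-1$ further steps these positive regions become $V\times[1,2)$ and $k-1$ copies of $\{0\}\times[1,2)$. Finally, uncross $V\times[1,2)$ with the positive region $[\chi_V+\chi_C]$. This gives $[2\chi_V]$ and $C\times[1,2)$. □

## 4. Characterization

We first prove that the uncrossing inequalities are necessary, both for M♮-networks and for bisubmodular networks. We then construct stars from them.

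### 4.1. Networks with costs

Inequalities like the next one are known for nonlinear Dirichlet forms (see [4]). We include a proof.

**Lemma 4.1:** *Let $g$ be L♮-convex with $g(\mathbf 0)=0$. Let $\psi_1,\dots,\psi_N:\mathbf R_+\to\mathbf R_+$ be nondecreasing functions whose sum is the identity. Then $\sum_l g(\eta\,\psi_l(h))\le g(\eta h)$ for every $h\ge\mathbf 0$ and each sign $\eta$.*

(Proof) By symmetry let $\eta=+$. Let $X_1\subset\dots\subset X_r$ be the nonempty sets of the form $\{h>t\}$ with $t\ge0$, and put $G(c)=g(\sum_i c_i\chi_{X_i})$. For $i\le j$, $a,b\ge0$ and any $x$, inequality (2.5) with $t=b$ gives

$$g(x+a\chi_{X_i}+b\chi_{X_j})+g(x)\ge g(x+a\chi_{X_i})+g(x+b\chi_{X_j}).$$

So an increment of $G$ in one coordinate is nondecreasing in every coordinate. Summing increments gives $G(c+c')\ge G(c)+G(c')$ for $c,c'\ge\mathbf 0$. Each $\psi_l(h)$ is a nonnegative combination of the $\chi_{X_i}$, and the lemma follows. □

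For the rest of this subsection, fix signs $\eta_1,\dots,\eta_m$ and a sequence of $k$ uncrossing steps. Perform the same steps on a list $a=(a_1,\dots,a_m)$ of nonnegative numbers. For equal signs, replace $(a_i,a_j)$ by $(a_i\vee a_j,\ a_i\wedge a_j)$. For opposite signs, replace it by $((a_i-a_j)^+,\ (a_j-a_i)^+)$.

Let $\Phi_j(a)$ be the $j$th number at the end. The function $\Phi_j$ is continuous and positively homogeneous, and $0\le\Phi_j(a)\le\max_i a_i$. On 0/1 inputs these operations agree with the operations on sets. Hence in (3.3) we have $\ell(S_j)=\omega_j(p_1,\dots,p_m)$, where

$$\omega_j(a)=\int_0^\infty\Phi_j\big(I(a_1>t),\dots,I(a_m>t)\big)\,dt. \tag{4.1}$$

**Lemma 4.2:** *If $g$ is convex and submodular with $g(\mathbf 0)=0$, and $h_1,\dots,h_m\ge\mathbf 0$, then*

$$\sum_j2^k g\big(2^{-k}\eta_j\,\Phi_j(h_1,\dots,h_m)\big)\le\sum_j g(\eta_jh_j).$$

(Proof) First let $k=1$. We have $2g(x/2)\le g(x)$ for every $x$. This handles the members that do not change and, together with submodularity, a step with equal signs. If $\eta_i=+$ and $\eta_j=-$, put $d=(h_i-h_j)/2$. Submodularity and convexity give

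$$2g(d^+)+2g(-d^-)\le2g(d)\le g(h_i)+g(-h_j).$$

For general $k$, use induction with $2g(\cdot/2)$ in place of $g$. □

The next lemma replaces $\Phi_j$ by an approximation of $\omega_j$. The approximation is homogeneous, so it commutes with gains, and it does not depend on $g$ or $W$.

**Lemma 4.3:** *For $N=1,2,\dots$ there are positively homogeneous functions $\omega_j^N:\mathbf R_+^m\to\mathbf R_+$ with the following properties.*

(i) *$\omega_j^N(a)\le\max_i a_i$, and $\omega_j^N(a)\to\omega_j(a)$ as $N\to\infty$.*

(ii) *Let $\lambda=2^kN$. For every L♮-convex $g$ with $g(\mathbf 0)=0$ and all $h_1,\dots,h_m\ge\mathbf 0$,*

$$\sum_j\lambda\, g\big(\eta_j\,\omega_j^N(h_1,\dots,h_m)/\lambda\big)\le\sum_j g(\eta_jh_j). \tag{4.2}$$

(Proof) Put $\delta=1/\sqrt N$ and $L=N\delta$. For $\theta\in\mathbf R$ and $b\ge0$, let $\psi_\theta(b)$ be the total length of

$$[0,b]\cap\bigcup_{n\in\mathbf Z}\big[e^{\theta+nL},\ e^{\theta+nL+\delta}\big).$$

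Define

$$\omega_j^N(a)=\frac1\delta\int_0^L\Phi_j\big(\psi_\theta(a_1),\dots,\psi_\theta(a_m)\big)\,d\theta. \tag{4.3}$$

The integrand has period $L$ in $\theta$, and $\psi_\theta(\beta b)=\beta\,\psi_{\theta-\ln\beta}(b)$ for $\beta>0$. Hence $\omega_j^N$ is positively homogeneous.

The $N$ functions $\psi_{\theta+l\delta}$ $(0\le l<N)$ are nondecreasing and sum to the identity. This gives the bound in (i). Applying Lemma 4.1 to these functions and averaging over $\theta\in[0,\delta]$, we get

$$g(\eta_jh_j)\ge\frac NL\int_0^L g\big(\eta_j\,\psi_\theta(h_j)\big)\,d\theta.$$

Sum over $j$, apply Lemma 4.2 for each $\theta$, and apply Jensen's inequality to the average over $\theta\in[0,L]$. The result is (4.2).

It remains to prove convergence. The case $a=\mathbf 0$ is trivial, so by homogeneity let $\max_i a_i=1$. Integrate over $[-L,0]$ in (4.3) and substitute $t=e^\theta$. Then

$$\omega_j^N(a)=\frac{e^\delta-1}{\delta}\int_{e^{-L}}^1\Phi_j\big(b_1(t),\dots,b_m(t)\big)\,dt,\qquad b_i(t)=\frac{\psi_{\ln t}(a_i)}{(e^\delta-1)\,t}.$$

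The intervals with $n>0$ contribute nothing to $b_i(t)$. Those with $n<0$ contribute at most $1/(e^L-1)$. The interval $[t,te^\delta)$ contributes a number in $[0,1]$, which is 1 if $a_i\ge te^\delta$ and 0 if $a_i\le t$. Thus $0\le b_i(t)\le2$, and $b_i(t)\to I(a_i>t)$ for each $t\in(0,1)$. Dominated convergence gives (4.1) in the limit. □

**Lemma 4.4:** *Let $\sigma$ be the support function of a nonempty compact convex set. Suppose that $\Pi_n-\Pi_n(\mathbf 0)$ converges pointwise to $\sigma$ on a neighborhood of the origin, where the $\Pi_n$ are profit functions of M♮-networks. Then $\sigma$ satisfies all uncrossing inequalities.*

(Proof) Consider one M♮-network. Let $y_0$ attain the minimum in (3.2) at $\mathbf 0$, and let $y_j$ attain it at $\eta_jp_j$. If $\eta_j=+$, then $y_j\vee y_0$ and $y_j\wedge y_0$ restrict to $p_j$ and $\mathbf 0$ on $V$. By submodularity, $y_j\vee y_0$ is again a minimizer. The case $\eta_j=-$ is symmetric. So we may assume that

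$$y_j=y_0+\eta_jd_j,\qquad d_j\ge\mathbf 0,\qquad d_j|_V=p_j.$$

Apply (4.2) to the function $g(Dy_0+\cdot)-g(Dy_0)$ with $h_j=Dd_j$. By homogeneity,

$$\omega_j^N(Dd_1,\dots,Dd_m)=D\,\omega_j^N(d_1,\dots,d_m).$$

Using the potentials $y_0+\eta_j\omega_j^N(d_1,\dots,d_m)/\lambda$ in (3.2), we obtain

$$\sum_j\lambda\Big(\Pi\big(\eta_j\,\omega_j^N(p_1,\dots,p_m)/\lambda\big)-\Pi(\mathbf 0)\Big)\le\sum_j\big(\Pi(\eta_jp_j)-\Pi(\mathbf 0)\big). \tag{4.4}$$

Inequality (3.3) is invariant under a common scaling of the $p_j$. So by Lemma 4.3 (i) we may assume that all arguments in (4.4) lie in the given neighborhood. Put $\Pi=\Pi_n$ and let $n\to\infty$ with $N$ fixed. Since $\sigma$ is homogeneous, $\lambda$ cancels. Letting $N\to\infty$ now gives (3.3). □

### 4.2. Bisubmodular networks

**Lemma 4.5:** *The support function $\sigma$ of the output polytope of a bisubmodular network satisfies all uncrossing inequalities.*

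(Proof) Call the replacement of $(\xi,\zeta)$ by $(\xi\sqcup\zeta,\ \xi\sqcap\zeta)$ a *signed step*. A sequence of signed steps on a list of $m$ members acts componentwise, through odd functions $\Psi_j:\{-1,0,1\}^m\to\{-1,0,1\}$. Put

$$\Omega_j(a)=\int_0^\infty\Psi_j\big(s_t(a_1),\dots,s_t(a_m)\big)\,dt\qquad(a\in\mathbf R^m).$$

By (2.4), bisubmodularity and the sublinearity of $\hat F$, we have $\sum_j\hat F(\Omega_j(h_1,\dots,h_m))\le\sum_j\hat F(h_j)$. Moreover $\Omega_j(\beta a)=\beta\,\Omega_j(a)$ for every real $\beta$, so $\Omega_j$ commutes with $D$. Applying this to minimizers in (3.2) gives

$$\sum_j\sigma\big(\Omega_j(q_1,\dots,q_m)\big)\le\sum_j\sigma(q_j)\qquad(q_1,\dots,q_m\in\mathbf R^V). \tag{4.5}$$

Identify a region $S$ of sign $\eta$ with the function $\eta\chi_S$ on $V\times\mathbf R_+$. For $q_j=\eta_jp_j$, inequality (4.5) is the analogue of (3.3) for signed steps. It remains to simulate uncrossing steps by signed steps.

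An uncrossing step with equal signs is a signed step. For a step on $\chi_S$ and $-\chi_T$, suppose that the list also contains the auxiliary member $R=\chi_S-\chi_T$. The two signed steps

$$(R,\ \chi_S)\to(\chi_S-\chi_{T\setminus S},\ \chi_{S\setminus T}),\qquad(\chi_S-\chi_{T\setminus S},\ -\chi_T)\to(R,\ -\chi_{T\setminus S})$$

perform the uncrossing step and restore $R$.

Since $R=\chi_S\sqcup(-\chi_T)$, the auxiliary members for a sequence of $k$ uncrossing steps can be made one after another from at most $k$ extra copies of the initial list. After that we can run the sequence on any number $M$ of further copies. By (4.5), $M$ times the left-hand side of (3.3) exceeds $M$ times its right-hand side by at most a constant independent of $M$. Let $M\to\infty$. □

### 4.3. Construction of stars

We now split each terminal into levels, as is standard for submodular functions on products of chains (see [2]). Fix $z>1$ and a positive integer $K$. Put

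$$Z=\{0,1,z,\dots,z^K\},\qquad W=V\times\{0,1,\dots,K\},\qquad\Lambda=K\ln z.$$

Identify the port $(v,0)$ with $\{v\}\times[0,1)$, and the port $(v,l)$ with $\{v\}\times[z^{l-1},z^l)$ for $l\ge1$. Subsets of $W$ are then regions.

**Lemma 4.6:** *If a support function $\sigma$ satisfies all uncrossing inequalities, then there is a paramodular pair $f^+,f^-$ on $W$ with $f^\pm([p])=\sigma(\pm p)$ for all $p\in Z^V$.*

(Proof) Consider the following linear system in the unknowns $f^\eta(S)$, where $S\subseteq W$.

(a) No uncrossing step increases the sum of the values of its two members.

(b) $f^\eta(S)\ge\sigma(\eta\,\ell(S))$ for all $S$ and $\eta$.

(c) $f^\eta([p])\le\sigma(\eta p)$ for all $p\in Z^V$ and $\eta$.

Any solution is a pair as required. Suppose that there is none. The coefficient matrix is integral, so Farkas' lemma gives a certificate with nonnegative integer multipliers. The multipliers of (a), (b) and (c) define, respectively, a multiset $\mathcal T$ of steps, a multiset $\mathcal O$ of signed regions, and a multiset $\mathcal I$ of signed initial regions.

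Let $\mathcal R$ and $\mathcal R'$ be the multisets consumed and produced by the steps in $\mathcal T$. The certificate says that

$$\mathcal I+\mathcal R'=\mathcal O+\mathcal R\qquad\text{and}\qquad\sigma(\mathcal O)>\sigma(\mathcal I),$$

where $\sigma$ of a multiset is the sum of $\sigma(\eta\,\ell(S))$ over its members. Hence uncrossing steps turn $\mathcal I+\mathcal R$ into $\mathcal O+\mathcal R$. By repetition they turn $M\mathcal I+\mathcal R$ into $M\mathcal O+\mathcal R$ for every $M$.

Every port is a difference of two initial regions, and every subset of $W$ is a union of ports. So $\mathcal R$, together with some leftover members, can be obtained from a fixed list of signed initial regions. Inequality (3.3) now bounds $M(\sigma(\mathcal O)-\sigma(\mathcal I))$ by a constant for all $M$, a contradiction. □

**Lemma 4.7:** *Let $P$ be a substitute body with support function $\sigma$, and put $B=\max_{x\in P}\|x\|_1$. If a pair as in Lemma 4.6 exists, then the output polytope of some star is within distance $2B(z-1+2/\Lambda)$ of $P$.*

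(Proof) Use the generalized polymatroid of the pair, and attach $(v,l)$ to $v$ with multiplier $z^{-l}$. Let $\pi$ round nonnegative numbers down to $Z$. For all but finitely many $t>0$ we have $\{\pm Dp>t\}=[\pi(p^\pm/t)]$. By (2.3), the support function of the star is

$$J(p)=\int_0^\infty\Big(\sigma\big(\pi(p^+/t)\big)+\sigma\big(-\pi(p^-/t)\big)\Big)\,dt. \tag{4.6}$$

Let $\mathbf 0\le q\le\mathbf 1$. For $t>1$ we have $\pi(q/t)=\mathbf 0$. For $z^{-K}\le t\le1$ we have $\|\pi(q/t)-q/t\|_\infty\le(z-1)/t+1$. For $t<z^{-K}$ we have $\|\pi(q/t)\|_\infty\le z^K$. Since $\sigma$ is homogeneous and $B$-Lipschitz in the maximum norm,

$$\Big|\int_0^\infty\sigma\big(\pm\pi(q/t)\big)\,dt-\Lambda\,\sigma(\pm q)\Big|\le B\big((z-1)\Lambda+2\big).$$

Divide all multipliers by $\Lambda$ and use (2.6). □

We can now state the characterization.

**Theorem 4.8:** *For a substitute body $P$ with support function $\sigma$, the following are equivalent.*

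(1) *$P$ is a limit of output polytopes of stars.*

(2) *$P$ is approximable, that is, a limit of output polytopes of generalized independent-flow networks.*

(3) *There are profit functions $\Pi_n$ of M♮-networks such that $\Pi_n-\Pi_n(\mathbf 0)\to\sigma$ pointwise on a neighborhood of the origin.*

(4) *$P$ is a limit of output polytopes of bisubmodular networks.*

(5) *$\sigma$ satisfies all uncrossing inequalities.*

(Proof) By Lemma 3.1, (1) implies (2), and (2) implies both (3) and (4). Each of (3) and (4) implies (5), by Lemmas 4.4 and 4.5. Finally, (5) implies (1) by Lemmas 4.6 and 4.7, where we take $z$ close to 1 and then $K$ large. □

## 5. Approximable and Nonapproximable Bodies

We show that condition (5) is a proper restriction, and then give two classes in which it always holds.

### 5.1. A polytope in dimension three

Let $V=\{0,1,2\}$. In coordinates $(x_0,x_1,x_2)$, let $P_0$ be the convex hull of

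$$o=(0,0,0),\quad a_1=(-1,1,0),\quad a_2=(-1,0,1),\quad b=(-3,1,1),$$

$$c_1=(-1,1,-1),\quad c_2=(-1,-1,1),\quad d_1=(0,0,-1),\quad d_2=(0,-1,0).$$

Let $\sigma_0$ be its support function.

**Theorem 5.1:** *The polytope $P_0$ is a substitute body and is not approximable. More precisely, the following hold.*

(i) *Let $Q$ be the output polytope of a generalized independent-flow network or of a bisubmodular network. Then the distance between $P_0$ and $Q$ is at least $1/14$. If $P_0\subseteq Q\subseteq\beta P_0$ with $\beta>0$, then $\beta\ge4/3$.*

(ii) *There is an absolute constant $\epsilon_0>0$ such that the profit function $\Pi$ of every M♮-network satisfies $\max_{\|p\|_\infty\le1}|\Pi(p)-\sigma_0(p)|\ge\epsilon_0$.*

(Proof) The table lists valid inequalities and, in cyclic order, the points at which they are tight. Here $i=1,2$.

| Inequality | Facet |
|---|---|
| $x_0+x_1+x_2\le0$ | $o,\ a_1,\ a_2$ |
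| $x_0+2x_1+2x_2\le1$ | $a_1,\ b,\ a_2$ |
| $x_i\le1$ | $a_i,\ b,\ c_i$ |
| $x_0+x_i\le0$ | $o,\ a_i,\ c_i,\ d_i$ |
| $x_0\le0$ | $o,\ d_1,\ d_2$ |
| $x_0+x_1+x_2\ge-1$ | $b,\ c_1,\ d_1,\ d_2,\ c_2$ |

Each of the 14 edges of these polygons lies in two of them, so the list of facets is complete. Every edge is parallel to a vector of the form $\chi_u$, $\chi_u-\chi_v$ or $\chi_u-2\chi_v$. By Lemma 2.1, $P_0$ is a substitute body.

For $k=2$, inequality (3.4) reads

$$\begin{aligned}&\sigma(0,0,-1)+\sigma(0,-1,0)+\sigma(1,0,0)+\sigma(0,1,1)+\sigma(2,2,2)\\&\qquad\le\sigma(2,2,0)+\sigma(2,0,2)+2\sigma(-1,-1,-1)+\sigma(1,2,2).\end{aligned} \tag{5.1}$$

For $\sigma_0$, the left-hand side is $1+1+0+2+0=4$ and the right-hand side is $0+0+2+1=3$.

By Lemmas 3.1 and 4.5, $\sigma_Q$ satisfies (5.1). The maximum norms of the ten arguments sum to 14, which gives the distance bound. If $\sigma_0\le\sigma_Q\le\beta\sigma_0$, then (5.1) gives $4\le3\beta$. If (ii) failed, a sequence of profit functions would converge to $\sigma_0$ on the unit cube, contrary to Lemma 4.4. □

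Negative prices are not essential in (ii). If $\Pi$ is the profit function of an M♮-network, then so is $p\mapsto\Pi(p+2\cdot\mathbf 1)$. Hence the convex submodular function $\sigma_0(p-2\cdot\mathbf 1)$ cannot be approximated on $[1,3]^3$. It is the profit function of a producer with feasible set $P_0$ and unit cost 2 for each good.

### 5.2. Conditions on boundedly many values

Convexity and submodularity are conditions on at most four values of a function at a time. One might hope to characterize approximability by adding finitely many inequalities like (5.1). The next theorem excludes every characterization by conditions on a bounded number of values. It is analogous in spirit to Vámos' theorem on representable matroids [17].

**Theorem 5.2:** *For every $k\ge5$ there is a substitute body $P\subseteq\mathbf R^{k+1}$ that is not approximable and has the following property. For any $k-1$ vectors $p$, there is one star whose support function agrees with $\sigma_P$ at all of them.*

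(Proof) Let $V$ and $C$ be as in Lemma 3.2. For $X\subseteq V$ put

$$r(X)=\sum_{1\le i\le i'\le k}I\big(X\cap\{0,i,i'\}\ne\emptyset\big),\qquad e(X)=2(|X|-2)^+\,I(0\in X).$$

For $p\in\mathbf R^V$ and $j\in C$ define

$$\begin{aligned}\tau(p)&=\int_{-\infty}^0\big(e(V)-e(\{p>t\})\big)\,dt,\\ \kappa(p)&=\int_0^\infty I\big(\{p>t\}=C\text{ and }2p(0)>t\big)\,dt,\\ \mu_j(p)&=\int_{-\infty}^0I\big(\{p>t\}=\{0,j\}\big)\,dt.\end{aligned}$$

Put $\sigma=3M\hat r+\tau-\kappa$ for a large constant $M$. We claim that $\sigma-\mu_j$ is the support function of a star for every $j\in C$.

Fix $j$, and put $b(X)=I(\{0,j\}\subseteq X)$ and $e_j(X)=e(X)+I(X=\{0,j\})$. The ports are two copies of $V$, with multipliers 1 and 2, and one more port with multiplier 0. Write a set of ports as $(X,Y,u)$ with $X,Y\subseteq V$ and $u\in\{0,1\}$. Define $f(X,Y,u)=Mr(X)+Mr(Y)+f_0(X,Y,u)$, where

$$f_0(X,Y,u)=b(X)-b(Y)\big(b(X)+I(X=C)\big)-u\big(e_j(X)-b(X)\big).$$

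We check that $f$ is submodular by examining its second difference in each pair of distinct ports.

- Suppose the ports lie in different parts of the triple. The functions $b$, $b+I(\cdot=C)$ and $e_j-b$ are nondecreasing, so the second difference is nonpositive.
- Suppose the ports lie in the same copy of $C$, and the current set contains the element 0 of that copy. Then $r$, $b$ and $I(\cdot=C)$ have zero second difference, so only $e_j$ matters. If $X=\{0\}$, then $e$ contributes 2 and $I(\cdot=\{0,j\})$ at least $-1$. Otherwise both contribute at least 0. So the second difference of $f$ is nonpositive.
- In all remaining cases $r$ has second difference at most $-1$, and a large $M$ suffices.

Now evaluate (2.1) at $(p,2p,0)$, so that $X=\{p>t\}$, $Y=\{2p>t\}$ and $u=I(t<0)$. The terms with $r$ contribute $3M\hat r(p)$. For $t>0$ we have $X\subseteq Y$, so $f_0=-b(Y)I(X=C)$, which integrates to $-\kappa(p)$. For $t<0$ we have $Y\subseteq X$, so

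$$f_0(X,Y,1)-f_0(V,V,1)=\big(1-b(Y)\big)-2\big(1-b(X)\big)+e(V)-e_j(X).$$

The integrals of the first two terms cancel, and the rest integrates to $\tau(p)-\mu_j(p)$. This proves the claim.

The level sets of a vector $p$ form a chain, so $\mu_j(p)\ne0$ for at most one $j$. Hence for any $k-1$ vectors, some $\sigma-\mu_j$ agrees with $\sigma$ at all of them. Since $k-1\ge4$, it follows that $\sigma$ is sublinear and submodular. So $\sigma$ is the support function of a substitute body $P$.

Finally, evaluate (3.4). The function $r$ equals $r(V)$ on every set containing 0, so $\hat r$ contributes $(k+1)r(V)+r(C)$ to each side. The function $\tau$ contributes $k\,e(V)$ to each side. The function $\kappa$ equals 1 at $\chi_V+\chi_C$ and vanishes at all the other arguments. Thus $\sigma$ violates (3.4) by 1, and $P$ is not approximable. □

### 5.3. Two approximable classes

By Theorem 4.8 (1), approximable sets are closed under limits, Minkowski sums, translations, positive scalings of the axes and the map $x\mapsto-x$. The network in the next proof is a planar network of the kind used in total positivity [6].

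**Theorem 5.3:** *Every substitute body in $\mathbf R^2$ is approximable.*

(Proof) By (2.6), the body is a limit of polygons whose edge normals lie in $\mathbf R_+^2\cup(-\mathbf R_+^2)$. Every convex polygon is a Minkowski sum of segments and triangles with edges parallel to its own. Such a segment is the output polytope of a star with two ports, so it suffices to treat triangles.

After applying the operations above and a small perturbation, we may assume that the vertices are $(0,0)$, $(1,-1)$ and $(a,-b)$ with $0<b<a<1$. The ratios $a/b$ and $(1-b)/(1-a)$ determine $a$ and $b$ continuously. So we may also assume that they equal $z^q$ and $z^r$, for some $z>1$ and positive integers $q,r$.

Take $q+r$ horizontal directed paths, called lines, with unit capacities and unit gains. Line $l$ is fed from terminal 2 by an arc of gain $z^{-l}$, and it feeds terminal 1 by an arc of gain $z^l$. From left to right, place $q$ rounds of $r$ switches each. Switch $s$ of round $t$ is an arc of gain 1 from line $t+r-s$ to line $t+r-s+1$.

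The flow polytope of this grid is integral. An integral flow puts tokens on some lines, and at each switch it may move a token up to a vacant line. A token rises at most once per round, hence at most $q$ times. Successive falls of a vacancy use strictly increasing values of $s$, so a vacancy falls at most $r$ times. With $H=\sum_{l=1}^{q+r}z^l$, every output therefore satisfies

$$-x_2\le x_1\le-z^qx_2,\qquad H-x_1\ge z^{-r}(H+x_2).$$

These inequalities define $H$ times the given triangle. Its vertices are attained by using no tokens, by filling all lines, and by raising tokens on lines $1,\dots,r$ in every round. □

A set $P\subseteq\mathbf R_+^V$ is *down-closed* if $\mathbf 0\le x'\le x\in P$ implies $x'\in P$. Down-monotone polyhedra with submodular support functions were studied by Kashiwabara and Takabatake [12]. The support functions of full-dimensional down-closed substitute bodies, restricted to $\mathbf R_+^V$, are the submodular norms of Patton, Russo and Singla [16].

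**Theorem 5.4:** *Let $P\subseteq\mathbf R_+^V$ be a down-closed substitute body, let $n=|V|$, and let $0<\epsilon\le1$. There is a star with $\mathrm O(n\epsilon^{-2}\log 2n)$ ports whose output polytope $Q$ satisfies $P\subseteq Q\subseteq(1+\epsilon)P$.*

(Proof) The support function $\sigma$ is nondecreasing and satisfies $\sigma(p)=\sigma(p^+)$. Delete the coordinates that vanish on $P$, and scale the others so that $\sigma(\chi_v)=1$.

In the notation of Section 4.3, let $u_S(v)$ be the right end of the region $S$ over $v$, or zero if that part of $S$ is empty. Then $u_{S\cup T}=u_S\vee u_T$ and $u_{S\cap T}\le u_S\wedge u_T$. So $f^+(S)=\sigma(u_S)$ is nondecreasing and submodular. Together with $f^-=0$ it forms a pair as in Lemma 4.6, and the corresponding star has the support function $J$ of (4.6).

Let $p\ge\mathbf 0$ and $\sigma(p)=1$, so that $p\le\mathbf 1$. The integrand in (4.6) vanishes for $t>1$ and is at most $\min\{1/t,\ nz^K\}$. For $t\ge z^{-K}$ we have $p/t\le z\,\pi(p/t)+\mathbf 1$, so the integrand is at least $(1/t-n)/z$. Using this lower bound on $[z^{-K},1/n]$, we get

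$$(\Lambda-1-\ln n)/z\le J(p)\le\Lambda+1+\ln n.$$

Take $z=1+\epsilon/3$ and the least $K$ with $\Lambda\ge9(1+\ln n)/\epsilon$. The ratio of the two bounds is at most $(1+\epsilon/3)(1+\epsilon/4)\le1+\epsilon$. Divide all multipliers by the lower bound. □

## 6. Concluding Remarks

We have characterized the limits of output polytopes of generalized independent flows. From dimension three on, they form a proper subclass of the substitute bodies. In particular, an algorithm for generalized independent flows cannot be extended to arbitrary polybasic constraints by replacing each constraint with a network, even if an arbitrarily small error is accepted.

Three questions remain open. Theorem 4.8 identifies the positively homogeneous limits of profit functions, and we have not characterized the other limits. We have treated costs and negative gains separately, but not together. Finally, Theorem 5.1 gives a multiplicative gap of $4/3$, and we do not know whether the largest such gap is bounded independently of the dimension.
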